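\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}[1]{CC_{#1}}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
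\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\pa}{par}

\begin{document}

\title{\sffamily Finite convergence of circumcentered reflection methods\\ for any number of hyperplanes and halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang proved that suitable circumcentered reflection methods reach the intersection of two hyperplanes or halfspaces in at most three steps. We determine how far this theorem extends to $m$ sets with linearly independent normals, $q$ of them halfspaces. Among the methods that circumcenter all the reflected points they compute, there is one that terminates for every such system and every initial point if and only if $q\le1$ or $m\le3$. In these cases three steps still suffice. For $m$ hyperplanes, the smallest such method uses $\Theta(m^2)$ reflections per step, no matter how many steps are allowed. We also find the exact worst-case number of steps of the method with $k$ cyclic sweeps: it is $1$ if $k\ge m$, it is $m+1$ if $k=m-1$, and it is infinite if $k\le m-2$.
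\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\ \HH \text{ is a real Hilbert space}\ }
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. Fix an integer $m\ge1$ and put $\I:=\{1,\dots,m\}$. For $i\in\I$, let $u_i\in\HH\smallsetminus\{0\}$ and $\eta_i\in\RR$, and let $C_i$ be one of the two sets
\[
H_i:=\{x\in\HH:\innp{x,u_i}=\eta_i\},\qquad W_i:=\{x\in\HH:\innp{x,u_i}\le\eta_i\}.
\]
We call the system $(C_i)_{i\in\I}$ \emph{independent} if $u_1,\dots,u_m$ are linearly independent. Its \emph{type} is the set of indices $i$ with $C_i=W_i$, and $q$ is the number of these indices. With $C:=\bigcap_{i\in\I}C_i$, the \emph{feasibility problem} asks for a point of $C$, and the \emph{best approximation problem} asks for $\Pro_Cx$.

The \emph{circumcenter} $CC(K)$ of a nonempty finite set $K$ is the point of $\aff K$ equidistant from all points of $K$; it is unique when it exists \cite{BOW1}. A finite set $\cS$ of operators induces the mapping $\CC{\cS}x:=CC(\cS(x))$, where $\cS(x):=\{Tx:T\in\cS\}$. This mapping is \emph{proper over} $\mathcal D$ if it sends $\mathcal D$ into $\mathcal D$. When $\cS$ consists of compositions of reflectors, iterating $\CC{\cS}$ gives a \emph{circumcentered reflection method} (CRM).

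CRMs are due to Behling, Bello-Cruz and Santos \cite{BCS1,BCS2}, and general sets $\cS$ were studied by Bauschke, Ouyang and Wang \cite{BOW2}. For $m$ hyperplanes, the standard CRM converges in one step from a dense set of initial points; see \cite[Lemmas~3 and~4]{BCS3} and \cite[Theorem~4.7 and Propositions~4.8--4.9]{Oy}. The concluding theorem of Ouyang \cite[Theorem~5.14]{Oy} also covers the exceptional initial points, but only for $m=2$. In particular, three steps suffice for two intersecting hyperplanes, and two steps suffice for two independent halfspaces. Liao \cite{Liao} later obtained three steps for two closed convex cones in the plane, and showed that the same method can fail for two polyhedral cones in $\RR^3$. For more general convex sets, finite termination has been achieved by perturbing the sets during the iteration \cite{BBILS,GBH}. None of these results says whether some fixed CRM for $m$ hyperplanes and halfspaces terminates from every initial point, or how large it has to be.

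We call $\cS$ \emph{prefix-closed} if, along with each composition, it contains all the partial compositions formed while evaluating it. Every set in \cite[Theorem~5.14]{Oy} has this property. We call a set of compositions of $\R_{C_1},\dots,\R_{C_m}$ \emph{universal} for a type if its CRM reaches $C$ in finitely many steps for every independent system of that type and every initial point. \emph{The aim of this work is to decide which types have a prefix-closed universal set, and to find the least size of such a set for hyperplanes.} Our main results are as follows.
\begin{itemize}
\item[\textbf{R1:}] A prefix-closed universal set exists if and only if $q\le1$ or $m\le3$. Three steps suffice if $q\le1$, two steps if $m=3$, and one step if $m=2$ (Theorems~\ref{thm:three}, \ref{thm:small} and~\ref{thm:nogo}).
\item[\textbf{R2:}] For $m\ge4$ hyperplanes, the least cardinality of a prefix-closed universal set lies between $(m-2)(m-3)/64$ and $(m-1)^2+2$ (Theorems~\ref{thm:lower} and~\ref{thm:three}). The least total number of reflections in a fixed finite sequence of circumcenter steps that always finds $\Pro_Cx$ is $(1+o(1))m^2$, with or without prefix-closedness (Proposition~\ref{prop:total}).
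\item[\textbf{R3:}] For $m\ge2$ hyperplanes, the CRM with $k$ cyclic sweeps needs, in the worst case, one step if $k\ge m$ and exactly $m+1$ steps if $k=m-1$. It may never terminate if $k\le m-2$ (Theorem~\ref{thm:cyclic}). The three steps in \cite[Theorem~5.3]{Oy} correspond to $m=2$ and $k=1$.
\end{itemize}

Section~\ref{sec:aux} describes one step of a prefix-closed CRM. Section~\ref{sec:one} gives the one-step results needed later. These rest on a known idea: Shao \cite[Theorem~7]{Shao} recovers the solution of a nonsingular linear system from the centers of two spheres traced by cyclic reflections, and the finite form used here is the usual Krylov subspace argument (compare \cite{HR}). Section~\ref{sec:finite} proves R1--R3. The construction behind the lower bound in R2 is given in the Appendix.

We close with notation. The projector onto a nonempty closed convex set $D$ is $\Pro_D$, and its reflector is $\R_D:=2\Pro_D-\Id$. For an affine subspace $U$, put $\pa U:=U-U$. For $A\subseteq\I$, put $H_A:=\bigcap_{i\in A}H_i$, with $H_\varnothing:=\HH$. We abbreviate $\R_i:=\R_{C_i}$. A \emph{word} $w=i_1\cdots i_r$ with letters in $\I$ represents the operator $\R_w:=\R_{i_r}\cdots\R_{i_1}$, and the empty word represents $\Id$. A set $\cS$ of compositions of the $\R_i$ is always specified as a nonempty finite set of words, so it does not depend on the data $u_i,\eta_i$. We write $\Pre(w)$ for the set of prefixes of $w$, including $w$ and the empty word. Thus $\cS$ is prefix-closed when $\Pre(w)\subseteq\cS$ for all $w\in\cS$. The \emph{cost} of $\cS$ is the number of distinct nonempty prefixes of its words, that is, the number of reflections performed in evaluating $\cS(x)$.

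\section{Auxiliary results}\label{sec:aux}

\subsection*{Active letters}

The following consequence of Pythagoras' theorem underlies \cite[Lemma~3.1]{BCS2} and \cite[Theorem~3.3]{BOW2}.

\begin{fact}\label{fact:cc}
Let $K\subseteq\HH$ be nonempty and finite, and let $z$ be equidistant from the points of $K$. Then $CC(K)=\Pro_{\aff K}z$.
\end{fact}

Note that $\R_iy=y$ if $y\in C_i$. Otherwise $\R_iy=\R_{H_i}y$, and $\R_iy-y$ is a nonzero multiple of $u_i$.

\begin{definition}
Let $\cS$ be prefix-closed. A letter $i$ is \emph{active at $x$} if $\R_wx\notin C_i$ for some word $wi\in\cS$. The set of letters active at $x$ is denoted by $A(x)$.
\end{definition}

Deleting letters that are inactive at $x$ changes none of the points $\R_wx$, $w\in\cS$.

\begin{lemma}\label{lem:active}
Assume that $H_\I\neq\varnothing$ and that $\cS$ is prefix-closed. Then
\[
(\forall x\in\HH)\qquad \CC{\cS}x=\Pro_{H_{A(x)}}x\quad\text{and}\quad \Pro_{H_\I}\CC{\cS}x=\Pro_{H_\I}x .
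\]
\end{lemma}

\begin{proof}
Translate so that $0\in H_\I$. Then each $\R_i$ preserves norms. By prefix-closedness, the differences $\R_{wi}x-\R_wx$, $wi\in\cS$, span $\pa\aff\cS(x)$. Hence $\aff\cS(x)=x+V$ with $V:=\spn\{u_i:i\in A(x)\}$. Fact~\ref{fact:cc} gives $\CC{\cS}x=\Pro_{x+V}0=\Pro_{V^\perp}x$. The second identity follows from $H_\I\subseteq H_{A(x)}$.
\end{proof}

In particular, for a system of hyperplanes, an iterate that lies in $C$ equals $\Pro_Cx$.

\subsection*{Subsystems}

\begin{remark}\label{rem:pad}
An independent system $(C_i)_{i\in J}$ with $J\subseteq\I$ extends to an independent system in $\HH\times\RR^{\I\smallsetminus J}$: for $i\notin J$, let $u_i$ be the $i$th new coordinate vector and let $\eta_i=0$. The new reflectors, of either kind, act as the identity on $\HH\times\{0\}$. Consequently, deleting the letters outside $J$ from a universal set leaves a set that is universal for the corresponding type on $J$.

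Taking $J$ to be a singleton shows that every letter occurs in a universal set. Also, all motion is parallel to $\spn\{u_i:i\in\I\}$, so each counterexample below can be placed in any Hilbert space of dimension at least $m$.
\end{remark}

\section{One-step convergence of circumcentered methods}\label{sec:one}

In contrast to \cite[Theorem~4.7]{Oy}, the next result has no condition on the initial point. It assumes independence instead.

\begin{proposition}\label{prop:krylov}
Let $T_1,\dots,T_m:\HH\to\HH$ be isometries with $F:=\bigcap_{i\in\I}\Fix T_i\ne\varnothing$. Assume that the sum $N$ of the spaces $N_i:=(\pa\Fix T_i)^\perp$ is direct and has finite dimension $n$. Set $T:=T_m\cdots T_1$. Then
\[
(\forall x\in\HH)\qquad \Pro_Fx\in\aff\{x,Tx,\dots,T^nx\}.
\]
Consequently, $\CC{\cS}=\Pro_F$ for every finite set $\cS$ of compositions of the $T_i$ that contains $\Id,T,\dots,T^n$.
\end{proposition}

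\begin{proof}
Isometries of a real Hilbert space are affine, so we may assume that each $T_i$ is linear. For $z\in\Fix T_i$ we have $\innp{T_iy-y,z}=\innp{T_iy,T_iz}-\innp{y,z}=0$. Thus $T_i-\Id$ maps into $N_i$, and $N=F^\perp$ is invariant under $T$.

If $Ty=y$, the vectors $(T_i-\Id)T_{i-1}\cdots T_1y\in N_i$ add up to zero. They all vanish because the sum is direct, so $y\in F$. Therefore the characteristic polynomial $\chi$ of $T|_N$ satisfies $\chi(1)\neq0$, and the Cayley--Hamilton theorem gives $\Pro_F=\chi(T)/\chi(1)$. This is an affine combination of $\Id,\dots,T^n$. The last assertion follows from Fact~\ref{fact:cc} with $z=\Pro_Fx$.
\end{proof}

\begin{corollary}\label{cor:one}
For an independent system of $m$ hyperplanes, set $T:=\R_m\cdots\R_1$. Then $\CC{\cS}=\Pro_{H_\I}$ for $\cS=\{\Id,T,\dots,T^m\}$ and for $\cS=\Pre((12\cdots m)^m)$. Both sets have cost $m^2$.
\end{corollary}

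\begin{remark}\label{rem:dep}
If the normals are dependent and $H_\I\ne\varnothing$, Corollary~\ref{cor:one} applies to a maximal independent subfamily, which has the same intersection. If some $C_i$ are halfspaces and one is willing to replace $\R_{W_i}$ by $\R_{H_i}$, as in \cite[Theorem~5.14(v)]{Oy}, it yields the feasible point $\Pro_{H_\I}x$ in one step. That replacement also moves points that are already feasible. From now on, only the reflectors $\R_{C_i}$ are used.
\end{remark}

\section{Finite convergence of CRMs associated with hyperplanes and halfspaces}\label{sec:finite}

When $H_\I\neq\varnothing$, we translate so that all $\eta_i=0$.

\subsection*{CRMs associated with hyperplanes}

In this subsection $C_i=H_i$ for every $i\in\I$.

\begin{theorem}\label{thm:cyclic}
Let $m\ge2$ and $k\ge1$, and set $\cS:=\Pre((12\cdots m)^k)$. Let $\tau(m,k)$ be the supremum, over all independent systems and all $x$, of the number of steps that the CRM needs to reach $\Pro_{H_\I}x$. Then
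\[
\tau(m,k)=\begin{cases}1,&\text{if }k\ge m;\\ m+1,&\text{if }k=m-1;\\ \infty,&\text{if }k\le m-2.\end{cases}
\]
In the last case, some sequence of iterates never enters $H_\I$.
\end{theorem}

\begin{proof}
The case $k\ge m$ follows from Proposition~\ref{prop:krylov}.

\textbf{Step 1:} \emph{$\tau(m,m-1)\le m+1$.}
Let $k=m-1$. Suppose that $\CC{\cS}x\notin H_\I$, and put $A:=A(x)$. By Lemma~\ref{lem:active}, there is $b\notin A$ with $\Pro_{H_A}x\notin H_b$. Let $T_b$ be the composition of the reflectors with indices in $A$, applied in the cyclic order $b+1,\dots,m,1,\dots,b-1$, and put $y:=\R_{b-1}\cdots\R_1x$. The points to which $\R_b$ is applied are
\begin{equation}\label{eq:queries}
y,\ T_by,\ \dots,\ T_b^{m-2}y .
\end{equation}
They lie in $H_b$, since $b$ is inactive. Moreover, $\Pro_{H_A}y=\Pro_{H_A}x$. If $\card A\le m-2$, Proposition~\ref{prop:krylov} would put $\Pro_{H_A}x$ in the affine hull of \eqref{eq:queries}, and hence in $H_b$. So $A=\I\smallsetminus\{b\}$, and $\CC{\cS}x$ violates only the equation with index $b$.

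Suppose in addition that $x$ itself violates exactly one equation, with index $a$. Then $a$ is active, so $b\ne a$. If $b>a$, then $\R_{b+1},\dots,\R_m$ fix $x$, and hence $y=T_bx$. As $x\in H_b$, all $m$ points $x,T_bx,\dots,T_b^{m-1}x$ lie in $H_b$. Proposition~\ref{prop:krylov} again gives the contradiction $\Pro_{H_A}x\in H_b$. Hence $b<a$.

Thus each infeasible iterate $\CC{\cS}^tx$ with $t\ge1$ violates one equation, whose index strictly decreases with $t$. There are at most $m$ such iterates.

\textbf{Step 2:} \emph{A family of examples.}
Let $\ell\in\I$ with $\ell\equiv m\pmod 2$. Define a tree on the vertices $0,1,\dots,m$, read modulo $m+1$, as follows. For $j\le\ell$, edge $j$ is $\{0,j\}$. For $v\in\{\ell+2,\ell+4,\dots,m\}$, edge $v-1$ is $\{v-1,v\}$ and edge $v$ is $\{0,v-1\}$. The leaves are $1,\dots,\ell$ and $\ell+2,\ell+4,\dots,m$.

In $\RR^{m+1}$, with basis $e_0,\dots,e_m$, let $H_j$ consist of the vectors whose coordinates at the two ends of edge $j$ agree. This system is independent, $H_\I=\RR\one$, and $\R_j$ exchanges two coordinates. Regard $e_v$ as a token at vertex $v$. An edge is active exactly when the token crosses it.

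One sweep moves the token from $v$ to $v+1$. Indeed, from $0$, or from a middle vertex $\ell+1,\ell+3,\dots,m-1$, it crosses one edge to the leaf $v+1$. From a leaf $v$, it is at $0$ once edge $v$ has been read. It then stays at $0$ if $v=m$, and otherwise crosses $\{0,v+1\}$ and stops.

The only edge at a leaf is read once per sweep. So the token visits a leaf only if it is there at the beginning or the end of a sweep. If the token starts at $v$ and visits all vertices except one leaf $v'$, Lemma~\ref{lem:active} gives
\[
\CC{\cS}e_v=(\one-e_{v'})/m .
\]
We then write $v\mapsto v'$. These transitions can be iterated, because $\CC{\cS}(\alpha x+\beta\one)=\alpha\CC{\cS}x+\beta\one$ for all $\alpha,\beta\in\RR$.

\textbf{Step 3:} \emph{$\tau(m,m-1)\ge m+1$.}
Take $\ell=m$ and $k=m-1$. At the beginnings and ends of the sweeps, a token starting at $v$ occupies every vertex but $v-1$. Hence $0\mapsto m\mapsto m-1\mapsto\dots\mapsto1$, and $\CC{\cS}^me_0\notin H_\I$.

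\textbf{Step 4:} \emph{The case $k\le m-2$.}
By Remark~\ref{rem:pad}, we may assume that $m=k+2$. Take $\ell\in\{1,2\}$. At the beginnings and ends of the sweeps, a token starting at a leaf $v$ occupies every vertex but $v-1$ and $v-2$. One of these two is a leaf $v'$, and the other is the neighbor of $v$. Explicitly, $v'=m$ if $v=1$, $v'=1$ if $v=2=\ell$, and $v'=v-2$ otherwise. The neighbor is visited on the first move. So every leaf $v$ satisfies $v\mapsto v'$ for a leaf $v'$, and the iteration never terminates.
\end{proof}

We now show that no other choice of order, repetition or branching avoids a quadratic cost. Let $\cS$ be prefix-closed. Denote by $\cS_i$ the set of words of $\cS$ that end in $i$, and put $c_i:=\card\cS_i$. For $a\ne i$, write $a\to i$ if some word of $\cS_i$ contains the letter $a$ an odd number of times. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:key}
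Let $\cS$ be prefix-closed, and let $a\ne b$ be letters occurring in $\cS$. Assume that at least $4(c_a+c_b)$ letters $i\notin\{a,b\}$ satisfy both $a\to i$ and $b\to i$. Then $\cS$ is not universal for $m$ hyperplanes.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $m\ge4$, and let $\cS$ be prefix-closed and universal for $m$ hyperplanes. Then
\[
\card\cS>\frac{(m-2)(m-3)}{64}.
\]
\end{theorem}

\begin{proof}
First, for all $a\ne i$ we have $a\to i$ or $i\to a$. Suppose not. Delete the other letters, and let $H_a$ and $H_i$ be distinct nonorthogonal lines through $0$ in $\RR^2$. At $x\in H_i\smallsetminus\{0\}$, induction along each word shows that every occurrence of $\R_i$ is applied to $x$ itself. Hence $A(x)=\{a\}$. The same holds with $a$ and $i$ exchanged. The CRM therefore produces alternating projections and does not terminate, contrary to Remark~\ref{rem:pad}.

So the relation $\to$ contains a tournament on $\I$. Relabel so that $c_1\le\dots\le c_m$, and let $4\le n\le m$. Within $\{1,\dots,n\}$, some letter $a$ has at least $(n-1)/2$ out-neighbors. Among those, some letter $b$ has at least $(n-3)/4$ out-neighbors. Lemma~\ref{lem:key} gives
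\[
\frac{n-3}{4}<4(c_a+c_b)\le8c_n .
\]
Summing over $n$, we obtain $\card\cS>\sum_{n=4}^m(n-3)/32=(m-2)(m-3)/64$.
\end{proof}

If the number of steps is prescribed, we can drop prefix-closedness and identify the leading constant.

\begin{fact}[Kleitman and Kwiatkowski \cite{KK}]\label{fact:KK}
For each $\epsilon>0$ there is $\kappa_\epsilon$ such that every word on $m$ letters containing all their permutations as subsequences has length at least $m^2-\kappa_\epsilon m^{7/4+\epsilon}$.
\end{fact}

\begin{proposition}\label{prop:total}
Let $\cS^{(1)},\dots,\cS^{(s)}$ be arbitrary nonempty finite sets of words. Assume that $\CC{\cS^{(s)}}\cdots\CC{\cS^{(1)}}=\Pro_{H_\I}$ for every independent system of $m$ hyperplanes. Then their costs add up to at least $m^2-\kappa_\epsilon m^{7/4+\epsilon}$. Hence the cost $m^2$ in Corollary~\ref{cor:one} is asymptotically optimal.
\end{proposition}

\begin{proof}
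List the nonempty prefixes of the words of $\cS^{(1)}$ by nondecreasing length, then those of $\cS^{(2)}$, and so on. Their last letters form a word $w$ whose length is the total cost. Perform the reflections in this order.

Given a permutation $\pi$ of $\I$, set $H_{\pi(j)}:=\{\xi\in\RR^{m+1}:\xi_{j-1}=\xi_j\}$ and start from $e_0$. The space $L_l:=\spn\{e_0,\dots,e_l\}$ is closed under taking circumcenters, and it is invariant under every reflector other than $\R_{\pi(l+1)}$. By induction, all points computed up to any moment lie in $L_l$, where $l$ is the largest number such that $\pi(1)\cdots\pi(l)$ is a subsequence of the part of $w$ read so far. Since $\Pro_{H_\I}e_0=\one/(m+1)\notin L_{m-1}$, the word $w$ contains $\pi$. Now apply Fact~\ref{fact:KK}.
\end{proof}

\subsection*{CRMs associated with halfspaces and hyperplanes}

The next theorem keeps the three steps of \cite[Theorem~5.3]{Oy} for every $m$, and it allows one halfspace. For $m=2$, its set of operators is $\{\Id,\R_1,\R_2\R_1\}$.

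\begin{theorem}\label{thm:three}
Let $m\ge2$. Assume that the system is independent and that $C_2,\dots,C_m$ are hyperplanes. Set $\cS:=\Pre\bigl(1(23\cdots m)^{m-1}\bigr)$, so that $\card\cS=(m-1)^2+2$. Then $\CC{\cS}^3x\in C$ for every $x\in\HH$. If $C_1$ is also a hyperplane, then $\CC{\cS}^3x=\Pro_Cx$.
\end{theorem}

\begin{proof}
Put $U:=H_2\cap\dots\cap H_m$. Proposition~\ref{prop:krylov} gives
\begin{equation}\label{eq:PU}
(\forall x\in\HH)\qquad \Pro_U\R_1x\in\aff\cS(x).
\end{equation}

\textbf{Case 1:} $x\in U$. If $x\in C_1$, then $\CC{\cS}x=x\in C$. Otherwise $\innp{x,u_1}\neq0$, and
\[
\Pro_U\R_1x=x-\frac{2\innp{x,u_1}}{\norm{u_1}^2}\Pro_Uu_1,\qquad
\Pro_{H_\I}x=x-\frac{\innp{x,u_1}}{\norm{\Pro_Uu_1}^2}\Pro_Uu_1 .
\]
So $\Pro_{H_\I}x$ lies on the line through $x$ and $\Pro_U\R_1x$, which is contained in $\aff\cS(x)$. Fact~\ref{fact:cc} yields $\CC{\cS}x=\Pro_{H_\I}x\in C$.

\textbf{Case 2:} $x\in C_1$. Then $\Pro_Ux$ is equidistant from the points of $\cS(x)$, and it lies in $\aff\cS(x)$ by \eqref{eq:PU}. Hence $\CC{\cS}x=\Pro_Ux$, and Case~1 applies to this point.

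\textbf{Case 3:} $x\notin C_1$. Then $1\in A(x)$, so $\CC{\cS}x\in H_1\subseteq C_1$, and Case~2 applies to this point.

The last assertion follows from Lemma~\ref{lem:active}.
\end{proof}

For two halfspaces, the next result lowers the two steps of \cite[Theorem~5.14(iv)]{Oy} to one. With two steps it handles three sets of any type.

\begin{theorem}\label{thm:small}
Assume that $m\le3$ and $H_\I\ne\varnothing$. Let $\cS$ consist of all words without a repeated letter, and let $x\in\HH$. Then $\CC{\cS}x\in C$ if $m\le2$, and $\CC{\cS}^2x\in C$ if $m=3$.
\end{theorem}

\begin{proof}
If $A(x)$ is $\varnothing$ or $\I$, then $\CC{\cS}x\in C$ by Lemma~\ref{lem:active}. Suppose that $A(x)=\{i\}$. Then $x\notin C_i$. For $j\ne i$, the words $j$ and $ij$ show that $x$ and $\R_ix$ lie in $C_j$. So does their midpoint $\Pro_{H_i}x=\CC{\cS}x$, which therefore lies in $C$. This settles $m\le2$.

It remains to treat $m=3$ and $\card A(x)=2$, say $A(x)=\{1,2\}$. Put $y:=\CC{\cS}x\in H_1\cap H_2$. We may assume that $y\notin C_3$, so that $3\in A(y)$. By the first paragraph and symmetry, we may also assume that $A(y)=\{2,3\}$.

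Since $y\in C_2$, the letter $2$ can be active only if $\R_3y\notin C_2$. Since $1$ is inactive, the words $31$ and $321$ show that $\R_3y$ and $\R_2\R_3y$ lie in $C_1$. Hence so does their midpoint $y'=\Pro_{H_2}\R_{H_3}y$. Put $g:=\Pro_{H_2}u_3$, which is nonzero because $\innp{y,g}=\innp{y,u_3}\ne0$. Then
\[
y'=y-\frac{2\innp{y,u_3}}{\norm{u_3}^2}\,g,\qquad
\CC{\cS}y=\Pro_{H_2\cap H_3}y=y-\frac{\innp{y,u_3}}{\norm{g}^2}\,g .
\]
Thus $\CC{\cS}y$ lies on the ray from $y\in H_1$ through $y'\in C_1$. This ray is contained in $C_1$, so $\CC{\cS}y\in C$.
\end{proof}

This gives a locally proper CRM for any number of sets, whether or not their boundaries have a common point.

\begin{corollary}\label{cor:local}
Let $m$ be arbitrary, and let $\cS$ consist of all words of length at most three without a repeated letter. Assume that $z\in C$ lies on at most three of the $H_i$, and let $\mathcal D$ be a closed ball centered at $z$ that misses the others. Then $\CC{\cS}$ is proper over $\mathcal D$, and $\CC{\cS}^2x\in C$ for every $x\in\mathcal D$.
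\end{corollary}

\begin{proof}
If $z\notin H_i$, then $C_i$ is a halfspace containing $\mathcal D$. If $z\in H_i$, then $\R_i$ preserves distances to $z$. So on $\mathcal D$ the method coincides with the one for the subsystem $\{i:z\in H_i\}$. Apply Lemma~\ref{lem:active} and Theorem~\ref{thm:small} to that subsystem.
\end{proof}

In every remaining case, no prefix-closed set works, however large it is.

\begin{theorem}\label{thm:nogo}
Fix a type with $q\ge2$ and $m\ge4$, and let $\cS$ be prefix-closed. Then there are an independent system of this type and a point $x$ such that $\CC{\cS}^tx\notin C$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Suppose that $\cS$ is universal. By Remark~\ref{rem:pad}, we may assume that there are just four letters $a,b,c,d$, with $C_a$ and $C_b$ halfspaces. Each letter occurs in $\cS$. For $0<\varepsilon<1$, consider in $\RR^4$ the independent normals
\[
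u_a=(2,1,-2,0),\quad u_b=(-2,1,-2,0),\quad u_c=(0,0,\varepsilon,1),\quad u_d=(0,0,\varepsilon,-1),
\]
and the points $x_a:=(1,2,0,0)$ and $x_b:=(-1,2,0,0)$. The vectors $u_a,u_c,u_d$ have pairwise negative inner products, whereas $\innp{u_a,u_b}=1$. Also $x_a\in H_b\cap H_c\cap H_d$.

Let $\cS'$ be obtained from $\cS$ by deleting $b$. It is prefix-closed and universal for $(C_a,C_c,C_d)$. Put $y_t:=\CC{\cS'}^tx_a$, let $A_t$ be the active set of $\cS'$ at $y_t$, and set
\[
r_t:=\bigl(\innp{y_t,u_a},\innp{y_t,u_c},\innp{y_t,u_d}\bigr),\qquad\text{so that } r_0=(4,0,0).
\]

\textbf{Step 1:} \emph{The sequence $(y_t)$ ends at $\frac35x_b$.}
Suppose that $r_t\ge0$ and $r_t\ne0$. Some word contains a letter whose constraint $y_t$ violates. Along that word, the first nontrivial reflection is applied to $y_t$ itself. Hence $r_t$ has a positive entry indexed by $A_t$.

If $A_t\neq\{a,c,d\}$, the Gram matrix of $(u_i)_{i\in A_t}$ has order one or two, and its inverse has positive entries. By Lemma~\ref{lem:active}, $y_{t+1}=y_t-\sum_{i\in A_t}\lambda_iu_i$ with all $\lambda_i>0$. Therefore
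\begin{equation}\label{eq:signs}
r_{t+1}\text{ vanishes on }A_t\text{ and is positive off }A_t .
\end{equation}
By universality, there is a first index $n$ with $A_n=\{a,c,d\}$. The points $y_0,\dots,y_n$ are infeasible, and $y_{n+1}=\Pro_{H_a\cap H_c\cap H_d}x_a=\frac35x_b$.

\textbf{Step 2:} \emph{We have $n\le5$, and $A_t\ne\{c,d\}$ for $t<n$.}
Call $t\le n$ \emph{pure} if $r_t$ has exactly one nonzero entry. The vector $r_t$ determines $A_t$ and $r_{t+1}$. Multiplying it by a positive number keeps $A_t$ and multiplies $r_{t+1}$ by the same number. So if two pure indices had their nonzero entry in the same position, the active sets would repeat periodically without ever being $\{a,c,d\}$. Hence there are at most three pure indices. For the same reason, $A_t=\{c,d\}$ is impossible for $t<n$, since $r_{t+1}$ would be a positive multiple of $r_0$.

Suppose that $t<n$ is not pure and that $A_t=\{i\}$. Then $r_t$ has a positive entry $j\ne i$. Every point of $\cS'(y_t)$ is $y_t$ or $\R_{H_i}y_t$, and both have positive inner product with $u_j$. So $j$ is active, which is a contradiction. Thus $\card A_t=2$, and $t+1$ is pure by \eqref{eq:signs}. Since $0$ is pure, it follows that $n\le5$.

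\textbf{Step 3:} \emph{For small $\varepsilon$, we have $\cS'(y_t)\subseteq W_b$ for $0\le t\le n$.}
Consider all expressions
\begin{equation}\label{eq:expr}
\R_w\Pro_{H_{B_s}}\cdots\Pro_{H_{B_1}}x_a ,
\end{equation}
where $w\in\cS'$, $1\le s\le5$, $a\in B_1$, and each $B_j\subseteq\{a,c,d\}$ omits $c$ or $d$. There are finitely many of them. They are continuous in $\varepsilon\in[0,1)$, because the normals indexed by each $B_j$ remain independent at $\varepsilon=0$.

At $\varepsilon=0$, the vectors $u_c=-u_d$ are orthogonal to $x_a$ and $u_a$. So each expression \eqref{eq:expr} equals $\Pro_{H_a}x_a=x_a-\frac49u_a$, whose inner product with $u_b$ is $-\frac49$. Hence all of them lie in $W_b$ for small $\varepsilon$. By Step~2, they include all points of $\cS'(y_t)$ for $1\le t\le n$.

Now let $t=0$ and $w\in\cS'$. If $w$ does not contain $a$, then $\R_wx_a=x_a\in W_b$. If it does, then $\R_wx_a$ tends to $x_a-\frac89u_a$ as $\varepsilon\to0$, and this limit is interior to $W_b$.

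\textbf{Step 4:} \emph{Conclusion.}
By Step~3 and induction along each word of $\cS$, the letter $b$ is inactive at $y_0,\dots,y_n$. So, for all small $\varepsilon$, the CRM induced by $\cS$ passes from $x_a$ through infeasible points to $\frac35x_b$. Changing the sign of the first coordinate exchanges the roles of $a$ and $b$ in the data, and the argument used no symmetry of $\cS$. Hence, for all small $\varepsilon$, the CRM also passes from $x_b$ through infeasible points to $\frac35x_a$. As $\CC{\cS}$ is positively homogeneous, no iterate is feasible. This contradicts universality.
\end{proof}

The results of this section combine into the following extension of \cite[Theorem~5.14]{Oy}.

\begin{theorem}\label{thm:main}
Consider independent systems of $m$ hyperplanes and halfspaces of a fixed type, with $q$ halfspaces.
\begin{enumerate}
\item A prefix-closed universal set exists if and only if $q\le1$ or $m\le3$.
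\item When it exists, it can be chosen so that the CRM reaches $C$ from every initial point in one step if $q=0$ or $m\le2$, in at most two steps if $m=3$, and in at most three steps otherwise. If $q=0$, the point reached from $x$ is $\Pro_Cx$.
\item If $q=0$ and $m\ge4$, the least cardinality of a prefix-closed universal set is greater than $(m-2)(m-3)/64$ and at most $(m-1)^2+2$.
\item If $q=0$, the least total cost of a fixed finite sequence of circumcenter steps that always produces $\Pro_Cx$ is $(1+o(1))m^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) and (ii): Combine Corollary~\ref{cor:one} with Theorems~\ref{thm:three}, \ref{thm:small} and~\ref{thm:nogo}.
(iii): Use Theorems~\ref{thm:lower} and~\ref{thm:three}.
(iv): Use Corollary~\ref{cor:one} and Proposition~\ref{prop:total}.
\end{proof}

\begin{remark}
We have not determined the best constant in (iii). The necessity in (i) and the lower bound in (iii) are proved only for prefix-closed sets.
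\end{remark}

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:key}}

We construct a system in which the iterates alternate between two lines, with $b$ inactive on the first and $a$ inactive on the second. These two requirements are coupled and nonlinear in the normals. We first reserve some parameters that allow us to hold the coefficients of all reflections in $H_a$ and $H_b$ fixed. The requirements then become linear.

\begin{proof}
\textbf{Step 1:} \emph{The family of systems.}
Put $N:=c_a+c_b$. Choose $4N$ letters as in the hypothesis and split them into $2N$ pairs. By the construction in Remark~\ref{rem:pad}, all letters other than these, $a$ and $b$ may be made to act as the identity. We work in the orthogonal sum $E_0\oplus\bigoplus_\beta E_\beta$ of Euclidean planes, where $\beta$ runs over the pairs.

A \emph{datum} for the pair $\beta=\{i,j\}$ consists of linearly independent normals $u_i,u_j\in E_\beta$ and two vectors $p_\beta,p'_\beta\in E_\beta$. Take unit vectors $f_a,f_b\in E_0$ with $\gamma:=\innp{f_a,f_b}\in(0,1)$, and real weights $s_\beta,t_\beta$. Set
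\[
u_a:=f_a+\sum_\beta s_\beta p_\beta,\qquad u_b:=f_b+\sum_\beta t_\beta p'_\beta .
\]
Every such system is independent. Let $x_a,x_b$ be the basis of $E_0$ dual to $f_a,f_b$. Then $x_a$ lies on every hyperplane but $H_a$, and $x_b$ lies on every hyperplane but $H_b$.

For nonempty words, write $v\prec w$ if $v$ is a proper prefix of $w$. In this case, take the letters of $w$ strictly between the last letter of $v$ and the last letter of $w$, omit $a$ and $b$, and let $h_{vw}$ be the operator that they represent. It fixes $E_0$ pointwise and preserves each $E_\beta$. Its action on $E_\beta$ depends only on the datum for $\beta$.

\textbf{Step 2:} \emph{The points generated from $x_a$ when $b$ is skipped.}
Let $y_w$ be the point reached just before the last letter of $w\in\cS$. For $v\in\cS_a$, put $\mu_v:=2\innp{y_v,u_a}/\norm{u_a}^2$. Induction along $w$ gives
\begin{equation}\label{eq:A1}\tag{A1}
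y_w=x_a-\sum_{v\in\cS_a,\ v\prec w}\mu_v\,h_{vw}u_a .
\end{equation}
Taking inner products with $u_a$ shows that $\mu=(\mu_v)\in\RR^{\cS_a}$ solves
\begin{equation}\label{eq:A2}\tag{A2}
D_0(\mu)+\sum_\beta s_\beta^2D_\beta(\mu)=\one ,
\end{equation}
where, for $w\in\cS_a$,
\[
D_0(\mu)_w:=\tfrac12\mu_w+\sum_{v\in\cS_a,\ v\prec w}\mu_v,\qquad
D_\beta(\mu)_w:=\tfrac12\mu_w\norm{p_\beta}^2+\sum_{v\in\cS_a,\ v\prec w}\mu_v\innp{h_{vw}p_\beta,p_\beta}.
\]
As a linear system in $\mu$, \eqref{eq:A2} is triangular with positive diagonal. So its solution is unique and depends continuously on the weights $s_\beta$. It does not involve $\gamma$, the weights $t_\beta$, or the data of pairs with $s_\beta=0$.

Next we give a test for activity. For each paired letter $i$, fix $w_i\in\cS_i$ containing $a$ an odd number of times. Let $\beta=\{i,j\}$ be the pair of $i$. Let $\sigma_i^+(\mu)$ be the sum of the $\mu_v$ over those $v\in\cS_a$ with $v\prec w_i$ for which $j$ occurs an even number of times in $w_i$ after $v$. Define $\sigma_i^-(\mu)$ in the same way, with ``odd'' in place of ``even''. Call $\mu$ \emph{regular} if $\sigma_i^+(\mu)+\sigma_i^-(\mu)\neq0$ for all paired letters $i$. Call a datum for $\beta$ \emph{$\mu$-good} if
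\begin{equation}\label{eq:A3}\tag{A3}
\innp{p_\beta,\ \sigma_i^+(\mu)u_i+\sigma_i^-(\mu)\R_ju_i}\ne0
\end{equation}
and the same holds with $i$ and $j$ exchanged. The second vector in \eqref{eq:A3} belongs to $(\sigma_i^+(\mu)+\sigma_i^-(\mu))u_i+\RR u_j$. So, for regular $\mu$, it is nonzero, and the $\mu$-good data form a dense open set.

\emph{If $\mu$ solves \eqref{eq:A2}, the datum for $\beta$ is $\mu$-good and $s_\beta\neq0$, then both letters of $\beta$ are active at $x_a$} (with $b$ still skipped). Indeed, an inactive $i\in\beta$ could be skipped without changing the points $y_w$ or the vector $\mu$. Formula \eqref{eq:A1}, with $i$ also omitted from the operators $h_{vw}$, would then show that $\innp{y_{w_i},u_i}$ is $-s_\beta$ times the number in \eqref{eq:A3}. This is nonzero, so $i$ would be active.

\textbf{Step 3:} \emph{Pairs that control the coefficients.}
We construct a set $J_a$ of pairs, with data and weights $s_\beta>0$ for $\beta\in J_a$, and with $s_\beta=0$ otherwise. The solution $\mu$ of \eqref{eq:A2} will have three properties:
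\begin{itemize}
\item $\mu$ is regular;
\item the data of the pairs in $J_a$ are $\mu$-good;
\item the vectors $D_\beta(\mu)$, $\beta\in J_a$, are linearly independent.
\end{itemize}
Start with $J_a=\varnothing$. Then the $\mu_v$ take the values $2,-2,2,\dots$ along each word. Hence $\sigma_i^+(\mu)+\sigma_i^-(\mu)=2$, and the three properties hold.

Suppose that some pair $\beta\notin J_a$ has a datum for which $D_\beta(\mu)$ is outside the span of the vectors chosen so far. After a small perturbation, this datum is also $\mu$-good. Add $\beta$ to $J_a$ with a small weight $s_\beta>0$. The solution $\mu$ changes only slightly, and the three properties persist because they are open conditions on $\mu$.

By linear independence, this process stops with $\card J_a\le c_a$. At that point,
\begin{equation}\label{eq:A4}\tag{A4}
D_\beta(\mu)\in\spn\{D_\alpha(\mu):\alpha\in J_a\}\quad\text{for every $\beta\notin J_a$ and every datum for $\beta$.}
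\end{equation}

Now repeat Steps~2 and~3 with $a$ and $b$ exchanged, using $p'_\beta$ and $t_\beta$, and using only pairs outside $J_a$. This gives a set $J_b$ disjoint from $J_a$ with $\card J_b\le c_b$, a regular vector $\nu\in\RR^{\cS_b}$, and $\nu$-good data and weights $t_\beta>0$ for $\beta\in J_b$. The analogue of \eqref{eq:A4} holds for all $\beta\notin J_a\cup J_b$. From now on, $\mu$ and $\nu$ are fixed. At least $N$ pairs are still unused.

\textbf{Step 4:} \emph{Pairs that produce the cancellation.}
For an unused pair $\beta$ with a datum, define $K_\beta\in\RR^{\cS_a\cup\cS_b}=\RR^N$ by
\[
(K_\beta)_w:=\begin{cases}
\displaystyle\sum_{v\in\cS_a,\ v\prec w}\mu_v\innp{h_{vw}p_\beta,p'_\beta},&\text{if }w\in\cS_b;\\[4mm]
\displaystyle\sum_{v\in\cS_b,\ v\prec w}\nu_v\innp{h_{vw}p'_\beta,p_\beta},&\text{if }w\in\cS_a.
\end{cases}
\]
Let $K_0$ be the vector obtained by replacing each of these inner products by $1$.

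Let the two normals of $\beta$ tend to a common nonzero vector, and let $p_\beta$ and $p'_\beta$ tend to the same unit vector orthogonal to it. Then all these inner products tend to $1$, so $K_\beta\to K_0$. By density, this limit can be approached through data that are both $\mu$-good and $\nu$-good.

Consequently, as long as $K_0$ is outside the span of the vectors $K_\beta$ selected so far, any further unused pair has such a datum that enlarges the span. After at most $N$ selections, we obtain a set $J$ of pairs, disjoint from $J_a\cup J_b$ and with $\mu$-good and $\nu$-good data, and real numbers $\omega_\beta$ such that
\begin{equation}\label{eq:A5}\tag{A5}
K_0=\sum_{\beta\in J}\omega_\beta K_\beta .
\end{equation}
Give the remaining pairs arbitrary data.

\textbf{Step 5:} \emph{The final system.}
For small $\varepsilon>0$, set
\[
\gamma:=\varepsilon^2,\qquad s_\beta:=\varepsilon,\quad t_\beta:=-\varepsilon\omega_\beta\qquad(\beta\in J).
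\]
Keep $s_\beta=0$ for $\beta\notin J_a\cup J$, and $t_\beta=0$ for $\beta\notin J_b\cup J$.

The pairs in $J$ add $\varepsilon^2\sum_{\beta\in J}D_\beta(\mu)$ to the left side of \eqref{eq:A2}. By \eqref{eq:A4}, this is cancelled exactly by changing the numbers $s_\alpha^2$, $\alpha\in J_a$, by $O(\varepsilon^2)$. They stay positive if $\varepsilon$ is small. Thus the same $\mu$ solves \eqref{eq:A2} for the new weights. Adjust $t_\alpha$, $\alpha\in J_b$, in the same way to preserve $\nu$.

Since $s_\beta t_\beta=0$ for $\beta\notin J$, formulas \eqref{eq:A1} and \eqref{eq:A5} give
\[
(\forall w\in\cS_b)\qquad
\innp{y_w,u_b}=-\Bigl(\gamma K_0+\sum_{\beta\in J}s_\beta t_\beta K_\beta\Bigr)_w=0 .
\]
By induction along each word, skipping $b$ therefore changed nothing, and $b\notin A(x_a)$. On the other hand, $a\in A(x_a)$, and by Step~2 the set $A(x_a)$ contains both letters of every pair with $s_\beta\ne0$. So the active normals span the sum of $\RR f_a$ and a subspace of $E_0^\perp$. Lemma~\ref{lem:active} yields
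\[
\CC{\cS}x_a=x_a-f_a=-\gamma x_b .
\]
In the same way, $\CC{\cS}x_b=-\gamma x_a$. The mapping $\CC{\cS}$ commutes with multiplication by scalars, and $\gamma\neq0$. Hence every iterate of $x_a$ is a nonzero multiple of $x_a$ or $x_b$, and none lies in $H_\I$.
\end{proof}

\end{document}
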